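# The Boolean Depth of Polyregular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boolean depth of a first-order for-program is the largest number of boolean variables visible at one program point. We determine the expressive power of this parameter. For every $d\ge0$, simple for-programs of boolean depth at most $d$, with declarations allowed at any point, compute exactly the functions defined by $\mathcal B\Sigma_d[<]$ interpretations that define a linear order on every input. The class is unchanged if one allows $\Delta_{d+1}[<]$ formulas, or $d$ nested scopes with any number of booleans in each. This refines, level by level, the equivalence between interpretations and for-programs of Bojańczyk, Kiefer and Lhote. The main ingredient is a sorting theorem: a linear order on tuples of positions that is recognised by a morphism to a finite monoid can be enumerated by nested loops whose tests are recognised by the same morphism.

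## 1 Introduction

First-order for-programs [Boj18] transform strings using nested loops over the input positions. Their only mutable data are booleans, which start as false and can be set to true. Lopez and Stefański [LS25] verify Hoare triples for these programs by compiling them to first-order logic.

**Boolean depth.** To assess their compiler, Lopez and Stefański measure the *boolean depth* of a program: the largest number of booleans visible at the same time. They find experimentally that it predicts the quantifier rank of the generated formulas, and they propose reducing it as an optimization. This raises a question about functions rather than programs. *What can be computed with $d$ booleans, when loops are free?*

**Interpretations and stack discipline.** An interpretation describes the output as a set of tuples of input positions, sorted by a definable order. Bojańczyk, Kiefer and Lhote [BKL19] proved that first-order interpretations and first-order for-programs are equivalent, and likewise for monadic second-order logic. The hard direction shows that every definable order on tuples can be produced by nested loops.

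Their construction introduces new tests. It navigates a factorisation forest for types of a larger quantifier rank. It also merges two enumerations by checking that no element of one lies in a given interval [BKL19, Lemma 16]. Such tests can leave the fragment that one started from. For instance, "the factor $aa$ starts at $x$" is $\Delta_2$, whereas "no factor $aa$ starts between $x$ and $y$" is not. We know of no version of their theorem for the levels of the alternation hierarchy.

**Alternation and definable orders.** For languages, the alternation hierarchy is described by concatenation [Tho82, PP86], and its $\Delta$ levels by unambiguous concatenation [PW97, PZ23]. We use these results. The level $\Delta_2$ also has a machine model, the partially ordered two-way automata [STV01], which is close in spirit to our case $d=1$. Outside automata theory, lexicographic embeddings are known for Borel linear orders [HMS88] and for orders definable in o-minimal groups [Ram13]. Our sorting theorem is an analogue for words and a fixed monoid.

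**Contributions.** We consider interpretations that define a linear order on every input, and programs that may declare booleans at any point.

- Boolean depth $d$ captures exactly the $\mathcal B\Sigma_d$-interpretations, and exactly the $\Delta_{d+1}$-interpretations. Moreover, $d$ nested scopes with arbitrarily many booleans can be replaced by $d$ booleans in total (Theorem 1).
- Sorting requires no regular properties beyond those that recognise the order (Theorem 4). This holds for every finite monoid. The proof is self-contained and does not use factorisation forests.
- Boolean depth yields a strict hierarchy of functions, and it is subadditive under composition (Corollaries 11 and 12).
- The least boolean depth of a program that enumerates the tuples of a given interpretation is determined by the level of that interpretation's relations (Theorem 13). It is computable from a membership algorithm for the classes $\Sigma_n$, which a recent preprint provides [BCPS].

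We work over the infinite alphabet of [LS25]. Taking the union over all $d$ therefore also gives the inclusion of symbolic interpretations in simple for-programs, which that paper expects but does not prove. Our translations are effective, but we give no bounds on their size.

**Outline.** Section 2 defines the models and states the main theorem. Section 3 translates programs to interpretations. Section 4 proves the sorting theorem, and Section 5 uses it for the converse translation. Section 6 draws consequences for optimization, and Section 7 concludes.

## 2 Booleans and Quantifiers

### 2.1 Simple For-Programs

The following program prints the letters that come after the first `a` and before the next `b`.

```
let seen_a, seen_b in
  for→ i do
    if seen_a and label(i) = 'b' then seen_b ← true
    if seen_a and not seen_b     then print label(i)
    if label(i) = 'a'            then seen_a ← true
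```

At the price of more loops, one boolean is enough. The variable is used a second time, in the branch where it is still false.

```
for→ i do let c in
  for→ j do for→ k do
    if j < k ≤ i and label(j) = 'a' and label(k) = 'b' then c ← true
  if not c then
    for→ j do if j < i and label(j) = 'a' then c ← true
    if c then print label(i)
```

Formally, fix an infinite alphabet $\mathcal D$. Statements are given by

$$
\begin{aligned}
s ::={}& \mathsf{skip}\mid \mathsf{print}\ a\mid \mathsf{print}\ \mathsf{label}(i)\mid b\leftarrow\mathsf{true}\mid s;s\mid \mathsf{if}\ c\ \mathsf{then}\ s\ \mathsf{else}\ s\\
\mid{}& \mathsf{for}^{\rightarrow} i\ \mathsf{do}\ s\mid \mathsf{for}^{\leftarrow} i\ \mathsf{do}\ s\mid \mathsf{let}\ b_1,\dots,b_m\ \mathsf{in}\ s .
\end{aligned}
$$

Loops range over the input positions. A condition $c$ is a Boolean combination of visible booleans, comparisons of position variables, and tests $\mathsf{label}(i)=a$ with $a\in\mathcal D$. Each execution of a $\mathsf{let}$ initialises its variables to false. Scoping is lexical, without shadowing. A *program* is a statement with no free variables.

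The *boolean depth* of a program is the largest number of booleans visible at one point. The *scope depth* of a statement is the largest number of nested $\mathsf{let}$s in it. The first program above has boolean depth 2 and scope depth 1.

The last compilation step of [LS25] moves declarations to the heads of loops or to the top of the program. We do not impose this. Lemma 16 shows that it makes no difference to Theorem 1 on nonempty inputs.

### 2.2 Interpretations

Formulas use $<$, $=$ and letter tests. Let $\Sigma_0=\Pi_0$ be the quantifier-free formulas. Let $\Sigma_{n+1}$ be the closure of $\Pi_n$ under $\wedge,\vee,\exists$, and let $\Pi_{n+1}$ consist of the negations of $\Sigma_{n+1}$ formulas. Every $\Sigma_{n+1}$ formula is equivalent to a disjunction of formulas $\exists\bar y\,\chi$ with $\chi\in\Pi_n$.

We write $\mathcal B\Sigma_n$ for the Boolean combinations of $\Sigma_n$ formulas. A relation is $\Delta_n$ if it is definable both in $\Sigma_n$ and in $\Pi_n$. In particular, $\mathcal B\Sigma_n\subseteq\Delta_{n+1}$.

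As in [LS25], an *interpretation* has finitely many *tags*, each with an arity and a *domain formula*, and an *order formula* for each pair of tags. Its *elements* on a word are the tagged tuples of positions that satisfy their domain formula. Each tag outputs either a fixed letter or the letter at one of its coordinates. The output word is obtained by sorting the elements.

**Throughout, we require the order formulas to define a linear order on the elements of every word.** In [LS25] the output is empty when this fails. Conjoining the linearity check to the domain formulas reduces that convention to ours, possibly at a higher level.

An interpretation is $\mathcal B\Sigma_d$, or $\Delta_{d+1}$, if all its formulas are. Finitely many formulas or programs mention only finitely many letters. We can thus reason over a finite alphabet $A$, consisting of these letters and one more that stands for all the others.

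### 2.3 The Main Theorem

**Theorem 1.** *For $d\ge0$ and $f\colon\mathcal D^*\to\mathcal D^*$, the following are equivalent.*

1. *$f$ is computed by a program of boolean depth at most $d$.*
2. *$f$ is computed by a program of scope depth at most $d$.*
3. *$f$ is defined by a $\mathcal B\Sigma_d$-interpretation.*
4. *$f$ is defined by a $\Delta_{d+1}$-interpretation.*

The implications $1\Rightarrow2$ and $3\Rightarrow4$ are immediate. Section 3 proves $2\Rightarrow4$, and Section 5 proves $4\Rightarrow1$ and $4\Rightarrow3$.

We need one known result. A product $L_0a_1L_1\cdots a_mL_m$ of languages and letters is *unambiguous* if each of its words has exactly one such factorisation.

**Fact 2.** *For $d\ge0$, the $\Delta_{d+1}$ languages over $A$ form the least class that contains the $\mathcal B\Sigma_d$ languages and is closed under disjoint unions and unambiguous products $KaL$.*

This combines $\Sigma_{d+1}=\mathrm{Pol}(\mathcal B\Sigma_d)$ [Tho82, PP86] with $\mathrm{Pol}(\mathcal C)\cap\mathrm{coPol}(\mathcal C)=\mathrm{UPol}(\mathcal C)$ [PW97, PZ23]. Distributing products over unions, every $\Delta_{d+1}$ language is a finite disjoint union of unambiguous products of $\mathcal B\Sigma_d$ languages.

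## 3 From For-Programs to Interpretations

We follow the translation of [LS25], including its acceleration of loops, and count alternations. Let $s$ be a statement, and let $v,v'$ be valuations of the booleans visible at $s$. The relation $\mathrm{Run}_s^{v,v'}$, on the free position variables of $s$, says that executing $s$ changes $v$ into $v'$.

**Lemma 3.** *If $s$ has scope depth at most $e$, then $\mathrm{Run}_s^{v,v}$ is $\Pi_{e+1}$ and $\mathrm{Run}_s^{v,v'}$ is $\Delta_{e+2}$.*

*Proof.* For fixed $v$, the relations $\mathrm{Run}_s^{v,v'}$ form a partition. For the second claim it is therefore enough to show that they are $\Sigma_{e+2}$. We use induction on $s$. Atomic statements and conditionals are immediate.

Booleans only increase. So a sequence or a loop leaves $v$ unchanged exactly when each of its steps does, and this is $\Pi_{e+1}$.

For the second claim, a sequence is handled by a disjunction over the intermediate valuation. For a loop, take a disjunction over the strictly increasing chains of valuations from $v$ to $v'$. Quantify existentially over the iterations that make these changes, which are described in $\Sigma_{e+2}$. Then assert in $\Pi_{e+1}$ that every other iteration leaves the current valuation unchanged.

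Finally, if $s$ is $\mathsf{let}\ \bar b\ \mathsf{in}\ t$, then $t$ has scope depth at most $e-1$. Hence
$$\mathrm{Run}_s^{v,v'}=\bigvee_u\mathrm{Run}_t^{(v,\bar 0),(v',u)}$$
is $\Delta_{e+1}$, which gives both claims. ∎

**Proof of $2\Rightarrow4$.** The tags are the print statements, and their coordinates are the enclosing loop variables. Two executions of print statements are ordered by their shared loop variables, with ties broken by the program text. This order is quantifier-free.

To decide whether a print statement is reached, follow the path to it from the root and track the visible booleans. A $\mathsf{let}$ adds false variables. Entering $s_2$ in $s_1;s_2$ applies $s_1$. Entering iteration $y$ of a loop applies that loop restricted to the iterations before $y$.

These applied statements matter only when some boolean is visible. They then lie under a $\mathsf{let}$, and so have scope depth at most $d-1$. By Lemma 3, the domain formula is a Boolean combination of $\Delta_{d+1}$ relations and quantifier-free conditions. ∎

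## 4 Sorting with a Fixed Monoid

Consider the function that reverses every `#`-separated block of its input. Its order formula compares $x$ and $y$ by asking whether a `#` lies between them. A program has to sort by a different quantity, such as the last `#` before $x$, followed by $x$ in decreasing order. We show that such *keys* always exist, and that they can be checked with the monoid that recognises the order.

### 4.1 Types and Terms

Fix a surjective morphism $\alpha\colon A^*\to M$ onto a finite monoid. The *value* of a word is its image under $\alpha$. In this section, the positions of a word $w$ include two unlabelled *sentinels*, $0$ and $\infty=|w|+1$. We write $w(x,y)$, $w(x,y]$ and so on for the factors on the corresponding intervals.

A *gap* of a tuple is the open interval between two consecutive members of the set of its entries and the sentinels. The *type* of a tuple records:

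- the order and equalities among its entries and the sentinels;
- the letters at its entries;
- the value of each gap.

There are finitely many types of each arity, and the type of a tuple determines the types of its subtuples. An *$\alpha$-relation* is a union of types.

A *term* is a total function $(w,\bar x)\mapsto\bar y$, with $\bar y$ a tuple of positions, for which there is an $\alpha$-relation $H(\bar x,\bar y,\bar u)$ with the following property. For all $w$ and $\bar x$, exactly one pair $(\bar y,\bar u)$ satisfies $H$, and its $\bar y$ is the result. We leave $w$ implicit. A *test* is an $\alpha$-relation applied to terms. A relation is *existential* if it is a projection of an $\alpha$-relation.

By concatenating the witnesses $\bar u$, we obtain the following closure properties. Terms are closed under tupling, composition, and definition by cases on tests. Tests are closed under Boolean operations. Existential relations contain the tests and the graphs of terms, and are closed under $\wedge$ and $\exists$. Selecting entries or sentinels according to the type of the argument is a term.

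The *alternating order* $<_{\rm alt}$ compares two tuples at the first coordinate where they differ. The comparison is increasing if this coordinate is odd, and decreasing if it is even. This is the order of nested loops with alternating directions.

**Theorem 4 (Sorting).** *Let $D$ and $\prec$ be $\alpha$-relations of arities $k$ and $2k$. Suppose that, in every word, $\prec$ is a strict linear order on $D$. Then there is a term $K$ such that, in every word and for all $\bar x,\bar y\in D$,*
$$\bar x\prec\bar y\iff K(\bar x)<_{\rm alt}K(\bar y).$$

The proof cuts the word at parameters and lowers a rank. At each step we find a position that determines the order up to a bounded error (Section 4.4). We then remove this error using a separation lemma (Section 4.3).

### 4.2 Ranks and Shuffles

Two elements of $M$ are $\mathcal J$-equivalent if each is a factor of the other. The *height* of $s\in M$ is the number of $t$ with $s\in MtM$. A factor of $s$ has at most the height of $s$, with equality only if it is $\mathcal J$-equivalent to $s$. We use the standard stability property of finite monoids: if $s\mathrel{\mathcal J}st$ then $s\in stM$, and if $s\mathrel{\mathcal J}ts$ then $s\in Mts$.

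Fix a tuple $\bar p$ of *parameters*, and call its gaps *regions*.

- A factor of a region is *full* if its value is $\mathcal J$-equivalent to the value of the region. A factor that contains a full factor is full.
- A region is *flat* if its empty factor is full. Then all its factors are full.
- The *weight* of a position in a region is the height of the value of that region. Parameters and sentinels have weight $0$.
- The *rank* of $\bar x$ over $\bar p$ is the sum of the weights of its entries. Adding parameters never increases a weight.
- A *slot* of $\bar x$ is a gap of $\bar p\bar x$ that is full in its region.
- The tuple $\bar x$ is *deep* if $w(p,x)$ and $w(x,q)$ are full whenever an entry $x$ lies in a region $(p,q)$.

A region that contains slots of $\bar x$ factorises as $u_0m_1u_1\cdots m_ru_r$, where the $m_i$ are the slots. We call the $u_i$ *blocks*. If $\bar x$ is deep, then $u_0$ and $u_r$ are empty, and the other blocks are its *clusters*. Ranks, slots, deepness and the grouping of entries into clusters depend only on the type of $\bar p\bar x$, so we also apply these words to types.

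In a non-flat region $(p,q)$, for $x\in[p,q]$, let $F(x)$ be the least $y<q$ such that $w(x,y]$ is full, or $q$ if there is none. Then $w(x,F(x))$ is not full. The function $F$ is a term of $(p,q,x)$, because minimality is checked by comparing the values of $w(x,y]$ and $w(x,y)$. Let $F'$ be its mirror image.

**Lemma 5.** *There is a term $\mathrm{ext}(\bar p)$, extending $\bar p$, such that every tuple that is not deep over $\bar p$ has smaller rank over $\mathrm{ext}(\bar p)$.*

*Proof.* Add $F(p)$ and $F'(q)$ for every non-flat region $(p,q)$. If $w(p,x)$ is not full, then $x\le F(p)$. So $x$ either becomes a parameter or lies in a new region that is not full in the old one. In both cases its weight drops. The other side is symmetric. ∎

Two tuples are *apart* if, whenever an entry of each lies in the same region, these entries are distinct and the factor strictly between them is full.

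**Lemma 6 (Shuffle).**

*(a) Let $\sigma$ be a type of $\bar p\bar x$, and let $\tau_1,\dots,\tau_r$ be deep types of $\bar p\bar z_1,\dots,\bar p\bar z_r$, all agreeing on $\bar p$. Assign each cluster of each $\tau_i$ to a slot of $\sigma$ in the same region. Order the clusters within each slot, so that overall the order of the clusters of each $\tau_i$ is respected. Then one word realises all these types over the same parameters, with the clusters placed as prescribed and the tuples $\bar x,\bar z_1,\dots,\bar z_r$ pairwise apart.*

*(b) If $\bar z$ is deep and apart from $\bar x$, then the type of $\bar p\bar x\bar z$ is determined by the types of $\bar p\bar x$ and $\bar p\bar z$ and by the order of the entries.*

*Proof.* Consider a region of value $s$ that contains an entry of a deep tuple. Then $s=lar$ with $l$ and $r$ full. Stability gives $l\in sM$ and $r\in Ms$, so $s=ss's$ for some $s'$. We claim that

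$$s=lmr\ \text{ and }\ m\mathrel{\mathcal J}s\quad\Longrightarrow\quad m=(mr)\,s'\,(lm).\tag{1}$$

Indeed, stability gives $u,v$ with $m=ulm$ and $m=mrv$. Now multiply $lmr\,s'\,lmr=lmr$ by $u$ on the left and by $v$ on the right.

For (b), the only unknown gaps lie between an entry of $\bar x$ and an entry of $\bar z$ in the same region. They are full. Equation (1) computes their values from a suffix and a prefix of the region, and the two given types supply these.

For (a), take words realising the given types. Regions without clusters are copied from the word for $\sigma$. In any other region, list the blocks of $\sigma$ and the clusters in the prescribed order, as $v_0,\dots,v_t$. Here $v_0$ and $v_t$ are the outer blocks of $\sigma$.

Let $\lambda_j$ and $\rho_j$ be the values of the parts of the region to the left and right of $v_j$ in its original word. Then $\lambda_j\alpha(v_j)\rho_j=s$ and $\lambda_0=\rho_t=1$. By stability, $\lambda_j\in sM$ for $j>0$, and $\rho_j\in Ms$ for $j<t$.

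Join $v_j$ to $v_{j+1}$ by a word of value $\rho_js'\lambda_{j+1}$. Since $ss'\lambda_j=\lambda_j$ for $j>0$, induction shows that the factor strictly between $v_i$ and $v_j$ has value $\rho_is'\lambda_j$ for all $i<j$. It follows that the new region has value $s$, and that $v_j$ still has $\lambda_j$ on its left and $\rho_j$ on its right. By (1), the factor between two blocks of the same tuple keeps its original value. So all the types are preserved.

Finally, each joining word has its value in $MsM$ and is a factor of the region. It is therefore full, and the tuples are apart. ∎

### 4.3 Separation

**Lemma 7.** *Let $L(\bar p,\bar y)$ and $R(\bar p,\bar y)$ be existential. Suppose that, in every word and for every $\bar p$, each tuple of $L(\bar p)$ is $\le_{\rm alt}$ each tuple of $R(\bar p)$. Then there is a term $z$ such that always $L(\bar p)\le_{\rm alt}z(\bar p)\le_{\rm alt}R(\bar p)$.*

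*Proof.* Suppose first that $\bar y$ is a single position. Then $L(\bar p)$ is the set of first entries $x_1$ of the tuples $\bar x$ such that $\bar p\bar x$ has one of finitely many types $\sigma$. Likewise, $R(\bar p)$ is described by tuples $\bar x'$ and types $\tau$.

If $z_{\sigma\tau}$ works for the pair $(\sigma,\tau)$, then $\max_\sigma\min_\tau z_{\sigma\tau}$ works for the unions. An empty maximum is $0$ and an empty minimum is $\infty$. So we treat one pair, by induction on the sum of its two ranks, for any number of parameters.

*The types disagree on $\bar p$.* Return $\infty$ if $\bar p$ has the type prescribed by $\sigma$, and $0$ otherwise.

*One of the types is not deep.* Replace $\bar p$ by $\mathrm{ext}(\bar p)$. Each of $\sigma,\tau$ splits into finitely many types over the longer tuple. Every resulting pair satisfies the hypothesis, as one sees by forgetting the new parameters. It has a smaller sum of ranks by Lemma 5. Combine the resulting terms by $\max$ and $\min$, and substitute $\mathrm{ext}(\bar p)$.

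*The types agree on $\bar p$ and are both deep.* Apply Lemma 6(a) to the empty tuple, whose slots are the regions. In every region, place the clusters of $\bar x'$ before those of $\bar x$. We still have $x_1\le x'_1$, so these two entries are not in the same region. Hence some parameter or sentinel $p$ satisfies $x_1\le p\le x'_1$. The first inequality is recorded in $\sigma$ and the second in $\tau$, so we can return $p$.

For longer tuples $\bar y$, first separate the first coordinates by a term $z_1$. The tails of the tuples that start with $z_1(\bar p)$ again form existential relations. Separate them by induction on the length, exchanging the roles of $L$ and $R$. ∎

### 4.4 Locating a Tuple

In this subsection, $\tau$ is a deep type of $\bar p\bar z$ with positive rank and with $\bar z\in D$. It has at least one cluster.

The next lemma is a form of the Domination Lemma of [BKL19]. We prove it with the ultrafilter argument familiar from Arrow's theorem [KS72].

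**Lemma 8.** *After possibly reversing $\prec$, there is a cluster $\delta$ of $\tau$ with the following property. If $\bar z$ and $\bar z'$ have type $\tau$ over $\bar p$ and are apart, and the cluster $\delta$ of $\bar z$ is to the left of that of $\bar z'$, then $\bar z\prec\bar z'$.*

*Proof.* Number the clusters $1,\dots,c$ from left to right. Represent the regions by disjoint open real intervals, in the same order. A *placement* is an increasing tuple in $\mathbb R^c$ that puts each cluster in the interval of its region. Placements form a convex open set. Two placements are *disjoint* if no real number occurs in both.

The clusters of two tuples that are apart do not overlap, since a cluster contains no slot. Their interleaving is thus described by two disjoint placements. By Lemma 6(b), it determines how the tuples compare. By Lemma 6(a), any finite set of pairwise disjoint placements is realised in one word, and so is linearly ordered by $\prec$.

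Call $a$ and $b$ *close* if they are disjoint and $\max(a_i,b_i)<\min(a_{i+1},b_{i+1})$ for all $i<c$. Their comparison then depends only on the set $\{i:a_i<b_i\}$. Let $\mathcal U$ be the family of those sets that give $a\prec b$. It contains exactly one of each set and its complement. Reversing $\prec$ if necessary, we assume that it contains $\{1,\dots,c\}$.

Let $S,T\in\mathcal U$ and $S\cap T\subseteq U\subseteq S\cup T$. Working one coordinate at a time, we can choose pairwise close $a,b,e$ such that the pairs $(a,b)$, $(b,e)$, $(a,e)$ give the sets $S$, $T$, $U$. Transitivity yields $U\in\mathcal U$. So $\mathcal U$ is closed under intersections and, taking $T=\{1,\dots,c\}$, under supersets. It is therefore an ultrafilter on a finite set, and consists of the sets that contain some $\delta$.

Now let $a$ and $b$ be disjoint, with $a_\delta<b_\delta$. Subdivide the segment from $a$ to $b$ finely, and perturb the intermediate points to make all the points pairwise disjoint. Consecutive points are close and increase in coordinate $\delta$. Transitivity gives $a\prec b$. ∎

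Orient $\prec$ as in Lemma 8, and let $G=(p,q)$ be the region of $\delta$. Call a region $(p',q')$ *wide* if it is flat or if $F^{2k+1}(p')<q'$. In the second case it contains $2k+1$ disjoint full factors. Hence every tuple of at most $2k$ positions has a slot in every wide region.

Call $\bar p$ *good* if it has the type prescribed by $\tau$, and every region in which $\tau$ has a cluster is wide. Being good is a test.

**Lemma 9.** *There is a term $\mathrm{loc}(\bar p,\bar x)$, written $\mathrm{loc}(\bar x)$, such that for good $\bar p$ and all $\bar x,\bar y\in D$:*

1. *$\mathrm{loc}(\bar x)$ is $p$, or $q$, or an entry of $\bar x$ in $G$. The last case holds if $\bar p\bar x$ has type $\tau$.*
2. *If $\mathrm{loc}(\bar x)<\mathrm{loc}(\bar y)$ and a slot of $\bar x\bar y$ lies between them, then $\bar x\prec\bar y$.*

*Proof.* We compare $\bar x$ with tuples of type $\tau$ that need not exist in the given word. An *insertion* assigns the clusters of $\tau$ to slots of $\bar x$, as in Lemma 6(a), and thereby produces a tuple $\bar z$ in a new word. By Lemma 6(b), whether $\bar z\prec\bar x$ depends only on the insertion and on the type of $\bar p\bar x$. As $\bar p$ is good, every slot of $\bar x$ in $G$ receives $\delta$ in some insertion.

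Suppose that an insertion puts $\delta$ in a slot $S$ and gives $\bar z\prec\bar x$. Take another insertion, which puts $\delta$ in $S$ or in an earlier slot and produces $\bar z'$. Realise both in one word, with the clusters of $\bar z'$ first in each slot. Lemma 8 gives $\bar z'\prec\bar z\prec\bar x$.

So the outcome depends only on the slot that receives $\delta$. Call this slot *low* if the outcome is $\bar z\prec\bar x$. The low slots form an initial segment of the slots in $G$. Define $\mathrm{loc}(\bar x)$ as the right endpoint of the last low slot, or as $p$ if no slot is low. This position is selected by the type of $\bar p\bar x$, so $\mathrm{loc}$ is a term.

If $\bar p\bar x$ has type $\tau$, then by Lemma 8 the low slots are those to the left of the cluster $\delta$ of $\bar x$. Thus $\mathrm{loc}(\bar x)$ is the first entry of that cluster. This proves item 1.

For item 2, apply Lemma 6(a) to the tuple $\bar x\bar y$, and insert $\bar z$ with $\delta$ in the given slot. This slot lies inside a slot of $\bar x$ that is not low, and inside a slot of $\bar y$ that is low. So $\bar x\prec\bar z\prec\bar y$ in the new word. The type of $\bar x\bar y$ has not changed, so $\bar x\prec\bar y$ in the original word. ∎

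To measure distances in a non-flat region $(p,q)$, we define its *anchors*. They are $p$, $q$, and the right endpoints of the inclusion-minimal full factors. List them as $a_0<\dots<a_N$. Set $a_i=p$ for $i<0$ and $a_i=q$ for $i>N$. For $y\in[p,q]$, let $\mathrm{idx}(y)$ be the largest $i\le N$ with $a_i\le y$.

**Lemma 10.**

1. *No factor $w(a_i,a_{i+1})$ is full.*
2. *If $i\ge0$ and $i+|M|+1<N$, then $w(a_i,a_{i+|M|+1}]$ is full.*
3. *For each fixed integer $c$, the function $(p,q,y)\mapsto a_{\mathrm{idx}(y)+c}$ is a term.*

*Proof.* A full factor contains a minimal one, which gives item 1.

Suppose that the factor in item 2 is not full. Each of its $|M|+1$ anchors then ends a minimal full factor that starts at some $x\le a_i$. This anchor is the least $z$ for which $w[x,a_i]\,w(a_i,z]$ is full, so it is determined by the value of $w[x,a_i]$. There are only $|M|$ values, a contradiction.

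For item 3, note that minimal full factors are ordered in the same way by their left and by their right endpoints. This gives the two neighbouring anchors of a position.

- For $y<q$, the first anchor after $y$ is $F(x)$. Here $x$ is the greatest position in $(p,y]$ with $w[x,y]$ full, or $p$ if there is none.
- For $y>p$, the last anchor before $y$ is $p$ if $F'(y)=p$. Otherwise it is the least $z$ with $w[F'(y),z]$ full.

Each extremal position is a term, for the same reason as $F$. Composing these two operations a bounded number of times gives item 3. ∎

### 4.5 Proof of the Sorting Theorem

A *family* is a test $X(\bar r,\bar x)$ that implies $\bar x\in D$. We view it as a subset of $D$ that depends on $\bar r$. A *key* for $X$ is a term $K(\bar r,\bar x)$ that, for every word and every $\bar r$, embeds this subset, ordered by $\prec$, into $<_{\rm alt}$.

Keys pass to subfamilies and survive the substitution of terms for $\bar r$. After padding with zeros, they can be combined by cases on a test of $\bar r$. Prepending a zero to a key reverses its order, so we may reverse $\prec$ freely.

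We prove the following claim. The theorem is the case where there are no parameters and the list contains all the types in $D$.

> **Claim.** Let $\tau_1,\dots,\tau_m$ be types of $\bar p_1\bar x,\dots,\bar p_m\bar x$, each implying $\bar x\in D$. Then the family $X=\{\bar x:\ \bar p_i\bar x\text{ has type }\tau_i\text{ for some }i\}$, with parameters $\bar p_1,\dots,\bar p_m$, has a key.

We use induction on the multiset of the ranks of the $\tau_i$. Replacing one rank by finitely many smaller ones is a decrease in a well-founded order.

**Rank zero.** If all the ranks are zero, each $\tau_i$ specifies $\bar x$ as a tuple of parameters and sentinels. So $X$ has at most $m$ elements. The number $r$ of elements that precede $\bar x$ is determined by the type of $\bar p_1\cdots\bar p_m\bar x$. Use as key $r$ copies of $(\infty,0)$ followed by $m-r$ copies of $(0,0)$.

**Reducible families.** Otherwise, let $\tau=\tau_1$ have positive rank, and write $\bar p=\bar p_1$. Let $Y$ be the part of $X$ given by the other types. Call a family *reducible* if, for some term $g$ of its parameters, it is contained in

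$$Y\ \cup\ \{\bar x\in D:\ \text{the rank of $\bar x$ over $g$ is smaller than the rank of $\tau$}\}.$$

The second set is described by finitely many types of smaller rank. By the induction hypothesis, every reducible family has a key.

If $\tau$ is not deep, then $X$ is reducible by Lemma 5. So assume that $\tau$ is deep, and use the notation of Section 4.4.

The restriction of $X$ to parameters that are not good is reducible. Indeed, if $\bar p$ has the wrong type then $X=Y$. Otherwise some region $(p',q')$ that contains a cluster is not wide. Adding $F(p'),\dots,F^{2k+1}(p')$ to the parameters cuts it into factors that are not full, which lowers the rank. From now on, $\bar p$ is good.

**The flat case.** Suppose that $G$ is flat. Then every gap of $\bar p\bar x\bar y$ inside $G$ is a slot. By Lemma 9, $\mathrm{loc}(\bar x)<\mathrm{loc}(\bar y)$ implies $\bar x\prec\bar y$.

The family $\{\bar x\in X:\mathrm{loc}(\bar x)=a\}$, with the extra parameter $a$, is reducible using $g=\bar pa$. Let $K(a,\bar x)$ be a key for it. Then $(\mathrm{loc}(\bar x),\,0,\,K(\mathrm{loc}(\bar x),\bar x))$ is a key for $X$.

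**Windows.** Suppose now that $G$ is not flat. Put $\ell(\bar x)=\mathrm{idx}(\mathrm{loc}(\bar x))$ and $B=(2k+1)(|M|+1)+2$.

If $\ell(\bar x)+B\le\ell(\bar y)$, then by Lemma 10 there are $2k+1$ disjoint full factors strictly between $\mathrm{loc}(\bar x)$ and $\mathrm{loc}(\bar y)$. One of them contains no entry of $\bar x\bar y$, so it lies in a slot between these two positions. Lemma 9 gives

$$\ell(\bar x)+B\le\ell(\bar y)\quad\Longrightarrow\quad\bar x\prec\bar y.\tag{2}$$

For $0\le j\le N$, define the window
$$W_j=\{\bar x\in X:\ j-B<\ell(\bar x)<j+2B\}.$$
By Lemma 10, comparing $\ell(\bar x)-j$ with a constant is a test of $\bar p$, $a_j$ and $\bar x$. So the windows form one family, with the extra parameter $a_j$. We let it be empty when that parameter is not an anchor.

This family is reducible using $g=(\bar p,a_{j-B},\dots,a_{j+2B})$. Indeed, if $\bar x\in W_j$ has type $\tau$, then its entry $\mathrm{loc}(\bar x)$ is one of these anchors or lies between two consecutive ones. Its weight drops by Lemma 10. Let $K(a_j,\bar x)$ be a key for the windows.

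**Cuts.** Put
$$L_j=\{\bar x\in W_j:\ell(\bar x)\le j\},\qquad R_j=\{\bar x\in W_j:\ell(\bar x)\ge j+B\}.$$
By (2), every element of $L_j$ precedes every element of $R_j$. Their images under $K$ are existential relations. Lemma 7 gives a term $z$, of $a_j$ and the other parameters, that lies between these images.

Let $S_j$ consist of the $\bar x\in W_j$ such that either $K(a_j,\bar x)<_{\rm alt}z$, or $K(a_j,\bar x)=z$ and $\ell(\bar x)\le j$. Since $K$ is injective on $W_j$, the set $S_j$ is an initial segment of $W_j$. It contains $L_j$ and avoids $R_j$. Define

$$C_j=\{\bar x\in X:\ell(\bar x)\le j\}\cup S_j .$$

Membership in $C_j$ is a test. Also $C_j\cap W_j=S_j$, and every $\bar y\in C_j$ has $\ell(\bar y)<j+B$.

We check that $C_j$ is an initial segment of the whole of $X$. Let $\bar x\in X$ and $\bar x\prec\bar y\in C_j$. If $\ell(\bar x)\le j$, there is nothing to prove. Otherwise, (2) gives
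$$j<\ell(\bar x)<\ell(\bar y)+B<j+2B .$$
So both tuples lie in $W_j$. Then $\bar y\in S_j$, and hence $\bar x\in S_j$.

**The key.** Let $\kappa(\bar x)$ be the least $j\in[0,N]$ with $\bar x\in C_j$. Since each $C_j$ is an initial segment, $\bar x\prec\bar y$ implies $\kappa(\bar x)\le\kappa(\bar y)$. Moreover,
$$\ell(\bar x)-B<\kappa(\bar x)\le\ell(\bar x).$$
Thus $\bar x\in W_{\kappa(\bar x)}$. The anchor $a_{\kappa(\bar x)}$ is found by testing at most $B$ candidates, so it is a term by Lemma 10. Therefore

$$\big(a_{\kappa(\bar x)},\ 0,\ K(a_{\kappa(\bar x)},\bar x)\big)$$

is a key for $X$. This proves the claim and Theorem 4. ∎

## 5 From Interpretations to For-Programs

We now compile a $\Delta_{d+1}$-interpretation into a program of boolean depth at most $d$, in four steps.

**(A) Choosing the monoid.** By Lemma 14 in the appendix, there is a morphism $\alpha$ such that the domain and order formulas are $\alpha$-relations and every language $\alpha^{-1}(s)$ is $\Delta_{d+1}$. Encode the tags by tuples of sentinels, and pad with zeros to a common arity. The elements now form an $\alpha$-relation $D$, linearly ordered by an $\alpha$-relation $\prec$.

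**(B) Producing the loops.** Take the term $K$ of Theorem 4, with its defining relation $H$, and put
$$E(\bar y,\bar x,\bar u)\ =\ D(\bar x)\wedge H(\bar x,\bar y,\bar u).$$
Each element $\bar x$ extends to exactly one tuple of $E$, and this tuple starts with $K(\bar x)$. So listing $E$ in the alternating order lists the elements in the order $\prec$.

Write nested loops of alternating directions over $\bar y,\bar x,\bar u$. Their body prints the letter of $\bar x$ if $E$ holds. To remove the sentinels, unroll the first and last iteration of each loop. In each copy of the body the tag of $\bar x$ is then fixed, and the guard is a union of types of ordinary positions.

**(C) Lowering the guards.** A type consists of a quantifier-free condition and of one condition "this gap belongs to $\alpha^{-1}(s)$" for each gap. By Fact 2, $\alpha^{-1}(s)$ is a disjoint union of unambiguous products of $\mathcal B\Sigma_d$ languages. Introduce variables for the marked letters of these products, and relativise the $\mathcal B\Sigma_d$ sentences to the intervals between them.

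For each guard, this gives finitely many $\mathcal B\Sigma_d$ formulas $\theta_i$, each with additional variables $\bar v_i$. If the guard holds, then exactly one pair $(i,\bar v_i)$ satisfies $\theta_i$. If it fails, then no pair does. Replace the guarded print by the sequence, over all $i$, of the statements
$$\mathsf{for}^{\rightarrow}\ \bar v_i\ \mathsf{do}\ \ \mathsf{if}\ \theta_i\ \mathsf{then}\ \mathsf{print}\ \cdots .$$

The result has no booleans and has only $\mathcal B\Sigma_d$ guards. Read as an interpretation, as in Section 3, it has $\mathcal B\Sigma_d$ domain formulas and a quantifier-free order. This proves $4\Rightarrow3$. For $d=0$ it is already a program, which proves $4\Rightarrow1$ in that case.

**(D) Evaluating the guards.** Let $d\ge1$. Splitting each $\theta_i$ into mutually exclusive cases, we may assume that every guard has the form $\varphi\wedge\neg\psi$ with $\varphi,\psi\in\Sigma_d$.

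For $\varphi\in\Sigma_n$ with $n\ge1$, we define a statement $\mathrm{Set}(\varphi,b)$. It sets $b$ to true if $\varphi$ holds and leaves $b$ unchanged otherwise. It runs one of the following for each disjunct $\exists\bar y\,\chi$ of $\varphi$, where $\chi\in\Pi_{n-1}$.

```
n = 1:   for→ ȳ do if χ then b ← true
n > 1:   for→ ȳ do let c in (Set(¬χ, c); if not c then b ← true)
```

At most $n-1$ of the booleans that it declares are visible at once. A guarded print becomes

```
let b in
  Set(ψ, b)
  if not b then (Set(φ, b); if b then print …)
```

which has boolean depth at most $d$. This proves $4\Rightarrow1$ and completes the proof of Theorem 1. ∎

All the steps are effective. The choices in Section 4 depend only on finitely many types. The decompositions of Fact 2 can be found by enumeration, since equivalence and unambiguity are decidable for regular languages.

## 6 Optimizing the Boolean Depth

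Write $\mathrm{bd}(f)$ for the least boolean depth of a program that computes $f$. By Theorem 1, booleans declared in the same scope can always be replaced by a single one. For example, the compiled subword program in the appendix of [LS25] declares its three booleans together, so its function has $\mathrm{bd}\le1$. Nested scopes, on the other hand, cannot always be removed.

**Corollary 11.** *Let $L$ be a first-order definable language, and let $\chi_L$ output the letter $1$ on $L$ and the letter $0$ elsewhere. Then $\mathrm{bd}(\chi_L)\le d$ if and only if $L$ is $\Delta_{d+1}$. In particular, $\mathrm{bd}$ takes every value in $\mathbb N$.*

*Proof.* If $L$ is $\Delta_{d+1}$, use two tags of arity zero. Conversely, take a $\Delta_{d+1}$-interpretation for $\chi_L$. The statements "some element outputs $1$" and "some element outputs $0$" are $\Sigma_{d+1}$, and they define $L$ and its complement.

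Finally, $\Sigma_n\ne\Pi_n$ for all $n\ge1$, already over two letters [BK78, Str85]. Since $\Sigma_n\subseteq\Delta_{n+1}$, we get $\Delta_n\subsetneq\Delta_{n+1}$. ∎

**Corollary 12.** *If $\mathrm{bd}(f)\le d$ and $n\ge1$, then the preimage under $f$ of a $\Sigma_n$ language is $\Sigma_{n+d}$. For all first-order polyregular $f$ and $g$, we have $\mathrm{bd}(g\circ f)\le\mathrm{bd}(f)+\mathrm{bd}(g)$.*

*Proof.* Substitute a $\Delta_{d+1}$-interpretation for $f$ into a formula. Quantifier-free formulas become $\Delta_{d+1}$. By induction on $n$, formulas of $\Sigma_n$ become $\Sigma_{n+d}$, also in the presence of free variables.

Applying this to a $\Delta_{e+1}$-interpretation for $g$ gives a $\Delta_{d+e+1}$-interpretation for $g\circ f$. We conclude by Theorem 1. ∎

**Preserving origins.** An optimizer may be required to preserve the input positions that produce each output letter. Say that a program *implements* an interpretation $I$ if each print statement can be annotated with a tag and a tuple of enclosing loop variables, so that every run lists the elements of $I$ in order, once each, and prints their letters. Every program implements the interpretation assigned to it in Section 3. Under this requirement, the optimum can be characterised for each individual interpretation.

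**Theorem 13.** *An interpretation is implemented by a program of boolean depth at most $d$ if and only if its domain relations, and its order relations restricted to elements, are $\Delta_{d+1}$. The least such $d$ is computable from an algorithm that decides, given $n$ and a regular language, whether the language is $\Sigma_n$.*

*Proof.* If the relations are $\Delta_{d+1}$, then the program of Section 5 implements the interpretation.

Conversely, take an implementation of boolean depth at most $d$. By Section 3, the relation "this print statement is executed with loop values $\bar y$ and annotation $\bar x$" is $\Delta_{d+1}$. Each element is printed once, so $\bar x$ determines $\bar y$. By Lemma 15, projecting away $\bar y$ leaves a $\Delta_{d+1}$ relation. The domain relations are finite unions of such projections. For the order relations, apply the same argument to pairs of print statements, using the quantifier-free order on their executions.

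To compute the least $d$, try $d=0,1,\dots$ in turn. For $d=0$, compare the relations with the finitely many quantifier-free ones. For $d\ge1$, encode a relation as the language of words in which the values of its variables are marked. Being correctly marked is $\mathcal B\Sigma_1\subseteq\Delta_2$. So the relation is $\Delta_{d+1}$ exactly when this language and its complement are $\Sigma_{d+1}$. The search stops because the relations are first-order definable. ∎

The revised preprint of Barloy, Cadilhac, Paperman and Straubing [BCPS, Theorem 1.1] provides the required membership algorithm. Wu and Zhao [WZ26] treat the variant with successor. No other result in this paper depends on these preprints. Conversely, by the proof of Corollary 11, computing the optimum decides $\Delta_{d+1}$-membership for star-free languages.

## 7 Conclusion

We have shown that, for simple for-programs with arbitrarily many loops, the number of visible booleans measures quantifier alternation exactly. This explains in part why the parameter of [LS25] predicts the complexity of verification conditions.

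**Size.** Our construction saves booleans by adding loops, and the induction of Section 4.5 may add many. It would be useful to know the true trade-off between boolean depth and loop depth.

**Other Fragments.** Theorem 4 makes no assumption on the monoid. It reduces the study of other fragments of interpretations, such as those with modular predicates, to the question of how a program evaluates their guards.

**Changing Origins.** Theorem 13 optimizes among the programs that enumerate the same tuples. It does not compute $\mathrm{bd}(f)$ in general, since a program with different origins may need fewer booleans.

## References

- **[BCPS]** C. Barloy, M. Cadilhac, C. Paperman, H. Straubing. The alternation hierarchy of first-order logic on words is decidable. arXiv:2501.14899, revised version.
- **[BK78]** J. Brzozowski, R. Knast. The dot-depth hierarchy of star-free languages is infinite. *J. Comput. Syst. Sci.* 16, 1978.
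- **[BKL19]** M. Bojańczyk, S. Kiefer, N. Lhote. String-to-string interpretations with polynomial-size output. ICALP 2019. arXiv:1905.13190.
- **[Boj18]** M. Bojańczyk. Polyregular functions. arXiv:1810.08760.
- **[HMS88]** L. Harrington, D. Marker, S. Shelah. Borel orderings. *Trans. AMS* 310, 1988.
- **[KS72]** A. Kirman, D. Sondermann. Arrow's theorem, many agents, and invisible dictators. *J. Econ. Theory* 5, 1972.
- **[LS25]** A. Lopez, R. Stefański. Polyregular model checking. arXiv preprint, March 2025.
- **[PP86]** D. Perrin, J.-É. Pin. First-order logic and star-free sets. *J. Comput. Syst. Sci.* 32, 1986.
- **[PW97]** J.-É. Pin, P. Weil. Polynomial closure and unambiguous product. *Theory Comput. Syst.* 30, 1997.
- **[PZ23]** T. Place, M. Zeitoun. All about unambiguous polynomial closure. *TheoretiCS*, 2023. arXiv:2205.12703.
- **[Ram13]** J. Ramakrishnan. Definable linear orders definably embed into lexicographic orders in o-minimal structures. *Proc. AMS* 141, 2013.
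- **[Str85]** H. Straubing. Finite semigroup varieties of the form V∗D. *J. Pure Appl. Algebra* 36, 1985.
- **[STV01]** T. Schwentick, D. Thérien, H. Vollmer. Partially-ordered two-way automata: a new characterization of DA. DLT 2001.
- **[Tho82]** W. Thomas. Classifying regular events in symbolic logic. *J. Comput. Syst. Sci.* 25, 1982.
- **[WZ26]** H. Wu, L. Zhao. Every level of the dot-depth hierarchy is decidable. arXiv:2612.46894.

## A Appendix

**Lemma 14.** *Given finitely many $\Delta_{d+1}$ relations, there is a surjective morphism $\alpha\colon A^*\to M$, with $M$ finite, such that they are all $\alpha$-relations and every $\alpha^{-1}(s)$ is $\Delta_{d+1}$.*

*Proof.* Take one of the relations $R$, two words $w_1,w_2$, and values for the variables of $R$ among the positions of $w_1$ and $w_2$. Consider the language
$$\{u: R\text{ holds in }w_1uw_2\}.$$
There are finitely many such languages, because the marked language of $R$ is regular. Each is $\Delta_{d+1}$. Indeed, in a $\Sigma_{d+1}$ or $\Pi_{d+1}$ definition of $R$, quantification over the fixed positions of $w_1$ and $w_2$ expands into finite disjunctions and conjunctions.

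Agreement on all these languages is a congruence of finite index, and its classes are $\Delta_{d+1}$. Let $\alpha$ be the quotient morphism. Replacing gaps one at a time shows that each $R$ is a union of types. ∎

**Lemma 15.** *Let $R(\bar x,\bar y)$ be $\Delta_{d+1}$. Suppose that in every word, for each $\bar x$, at most one $\bar y$ satisfies $R$. Then $\exists\bar y\,R$ is $\Delta_{d+1}$.*

*Proof.* Take $\alpha$ from Lemma 14. It suffices to treat one type contained in $R$. Its projection consists of a quantifier-free condition on $\bar x$ and, for each gap of $\bar x$, membership in a product
$$\alpha^{-1}(s_0)\,a_1\,\alpha^{-1}(s_1)\cdots a_m\,\alpha^{-1}(s_m).$$
This product is unambiguous. Otherwise, filling the other gaps with words from their products would give two witnesses $\bar y$.

The factors are nonempty languages, so every initial subproduct is unambiguous too. By Fact 2, the product is $\Delta_{d+1}$. It remains to relativise its definitions to the gap. ∎

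**Lemma 16.** *Theorem 1 remains true when declarations are allowed only at the top of the program and at the heads of loops, provided that functions are compared on nonempty inputs.*

*Proof.* Only $4\Rightarrow1$ for $d\ge1$ needs an argument. After step (C), enclose the program in a loop over a new variable $i$. Conjoin to every guard the $\Pi_1$ formula "$i$ is the first position". The guards remain $\mathcal B\Sigma_d$, and the output is unchanged on nonempty words.

After step (D), replace every $\mathsf{let}\ b\ \mathsf{in}\ s$ by
$$\mathsf{for}^{\rightarrow}j\ \mathsf{do}\ \mathsf{let}\ b\ \mathsf{in}\ \mathsf{if}\ j=i\ \mathsf{then}\ s,$$
where $j$ is fresh. Every declaration is now at the head of a loop, and the boolean depth is the same. ∎
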